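\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\Trace}{\mathit{Trace}}
\newcommand{\Match}{\mathit{Match}}
\newcommand{\Apply}{\mathit{Apply}}
\newcommand{\Backward}{\mathit{Backward}}
\newcommand{\need}{\mathrm{need}}
\newcommand{\make}{\mathrm{make}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\tr}{\rightsquigarrow}

\title{Cutoffs without Dependency Analysis:\\
A Short Proof of the Cutoff Theorem for DSLTrans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
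DSLTrans is a layered model transformation language whose rules only add to
the target model. L\'ucio's Cutoff Theorem states that if a transformation in
the fragment F-LNR violates a property in the fragment G-BPP, then it does so
on a source model with at most $K$ elements. The bound $K$ is the least of
three expressions, obtained by three counting arguments about relevant rules
and their dependencies.

We give a short proof that needs none of these arguments. Once models are
written as sets of facts, each layer is visibly a monotone map, and the theorem
follows from two inclusions. The proof gives the bound $q(a+1)\le K$, where $q$
is the size of the precondition and $a$ bounds the number of further elements
that mandatory associations force on one element.

Our proof covers the semantics used in the original argument, where a backward
link only needs a trace to exist. It also covers the printed definition, which
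asks for a unique trace, on all inputs where no backward link has two
candidates. Some such proviso is necessary: if two candidates simply prevent a
rule from firing, a two-rule transformation refutes the theorem.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A model transformation has infinitely many possible inputs, whereas a bounded
model checker examines only the small ones. A \emph{cutoff} closes this gap: it
is a size within which some counterexample must lie, if any exists.
L\'ucio~\cite[Theorem~4.1]{lucio2026} gives a cutoff for
\textbf{DSLTrans}~\cite{barroca2011}, for properties saying that each
occurrence of a source pattern gives rise to an occurrence of a target pattern.
The completeness of his SMT-based prover rests on that theorem.

\subsection{Previous Proofs}

The argument in~\cite{lucio2026} has four stages. It selects a violating
precondition match, expands it along the backward dependencies of the relevant
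rules, and closes the result under mandatory associations. It then compares the
small and the large execution, firing by firing. The expansion stage is
estimated in three ways in Appendix~B of that paper.

The closest precedent for our proof is a later lemma of the same paper, Witness
Restriction~\cite[Lemma~5.3]{lucio2026}. It asserts that the precondition match
and its mandatory closure already form a counterexample, so the choice of
submodel below is L\'ucio's. The lemma is used there to allocate solver slots,
and not to prove the cutoff. Its sketch relies on a locality claim about which
elements take part in relevant rule matches, and on the monotonicity argued
within the proof of the Cutoff Theorem. We know of no other proof, and we use
no result of~\cite{lucio2026}.

\subsection{Contributions of This Paper}

\begin{enumerate}
\item \textbf{A short proof.} Theorem~\ref{thm:cutoff} proves the cutoff, with
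all three bounds, when backward links are resolved by existence of a trace as
in the original argument. The expansion, the three estimates and the locality
claim all disappear. Rule matching, backward resolution and property matching
become a single operation, set inclusion, so monotonicity can be read off one
formula without comparing two executions.

\item \textbf{The uniqueness clause.} The printed firing rule
\cite[Definition~3.4]{lucio2026} asks each backward link to have a
\emph{unique} resolution, but the original argument checks only existence.
Corollary~\ref{cor:unique} proves the cutoff for the printed rule on inputs
where no link has two candidates. Proposition~\ref{prop:blocking} shows that
the statement is false for that rule if all inputs are admitted.
\end{enumerate}

\subsection{Paper Organization}

Section~\ref{sec:example} illustrates the idea. Section~\ref{sec:fragment}
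gives the definitions, and Section~\ref{sec:cutoff} proves the theorem and
marks its limits. Sections~\ref{sec:related}--\ref{sec:conclusion} cover
related work, threats to validity and conclusions.

\section{Running Example: Packages and Classes}
\label{sec:example}

Consider the first two layers of the UML-to-Java transformation
of~\cite{lucio2026}, and assume for simplicity that no association is
mandatory. The first layer turns each package into a package declaration. The
second matches a package together with one of its classes, retrieves the
package declaration through a backward link, and creates a class declaration.
The property asks that each packaged class have a class declaration traced
from it.

Take a package with a thousand classes, and a precondition match consisting of
the package and one class. The second rule has a thousand matches through that
package, and a proof by expansion must explain why only boundedly many of them
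need to be kept. In fact we need not look at them. If the two matched elements
alone yield the declaration, then so does the large model. A violation is the
\emph{absence} of some output, and no rule has to fire in order to preserve an
absence.

\section{The DSLTrans Fragment for Verification}
\label{sec:fragment}

We restate the definitions of~\cite[Section~3]{lucio2026} in the notation of
sets.

\subsection{Foundational Definitions}

\begin{definition}[Facts and Models]
An \emph{element} is a name together with a class and attribute values. Source
and target elements are distinct. A \emph{fact} is an element, a labelled link
between two elements, or a trace link $x\tr t$ from a source element to a
target element. A \emph{model} $M$ is a finite set of elements and links that
contains the ends of its links. Its \emph{size} $|M|$ is its number of
elements.
\end{definition}

\begin{definition}[Bindings and Matches]
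A \emph{pattern} $Q$ is a finite typed graph, with vertex set $V_Q$ and guards
on the attributes of its vertices. A \emph{binding} of $Q$ is an injective,
type-compatible map $\mu$ from $V_Q$ to elements that satisfies the guards. We
write $\mu Q$ for the set of images of the vertices and links of $Q$. The
binding is a \emph{match in $M$} if $\mu Q\subseteq M$.
\end{definition}

\begin{definition}[Rule Instances]
A \emph{rule} $R$ has a source pattern $\Match$, a target pattern $\Apply$, and
backward links $\Backward\subseteq V_{\Apply}\times V_{\Match}$. An
\emph{instance} is a triple $f=(R,\mu,\rho)$, where $\mu$ is a binding of
$\Match$ and $\rho$ assigns type-compatible target elements to the apply
vertices that have backward links. Put
\[
 \need(f)=\mu\Match\;\cup\;\{\mu(u)\tr\rho(v):(v,u)\in\Backward\}.
\]
The set $\make(f)$ holds what the instance creates: a fresh element named
$(f,v)$ for every other apply vertex $v$, with attributes computed from $\mu$;
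the links of $\Apply$; and trace links from the elements bound by $\mu$ to the
fresh elements.
\end{definition}

The choice of fresh names affects the output only up to renaming. Its purpose
is to make $\make(f)$, like $\need(f)$, depend on $f$ alone.

\begin{definition}[Execution]
A \emph{transformation} is a sequence $T=(L_1,\dots,L_n)$ of disjoint finite
sets of rules, called \emph{layers}. A layer acts on a set $X$ of facts by
\begin{equation}
\label{eq:layer}
 L(X)=X\;\cup\;\bigcup\,\{\make(f): f\text{ an instance of a rule of }L,\
 \need(f)\subseteq X\},
\end{equation}
and $T(M)=L_n(\cdots L_1(M)\cdots)$.
\end{definition}

Thus $T(M)$ consists of the unchanged source model, the target model and the
trace record. The test $\need(f)\subseteq X$ says that $\mu$ is a source match
and that each backward link is resolved by a trace from an earlier layer. These
are the two firing conditions of~\cite[Definition~3.4]{lucio2026}, in the form
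in which the original proof uses them. Section~\ref{subsec:unique} treats the
additional word ``unique'' in that definition.

\subsection{The F-LNR Fragment}

The fragment F-LNR requires direct links in match patterns, bounded match size,
backward links to earlier layers only (hence acyclic dependencies), finite
attribute domains, and rules that neither delete nor modify anything. The
definitions above describe every such transformation.

\subsection{Properties and the G-BPP Fragment}

\begin{definition}[Properties and Violations]
A G-BPP \emph{property} $P$ has a source pattern $\Pre$ and a target pattern
$\Post$, both with direct links only, and trace constraints
$\Trace\subseteq V_{\Post}\times V_{\Pre}$. A \emph{witness} for a binding
$\mu$ of $\Pre$ is a set
\[
 \nu\Post\;\cup\;\{\mu(u)\tr\nu(v):(v,u)\in\Trace\},
\]
where $\nu$ is a binding of $\Post$. We write $T(M)\not\models P$ if some match
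of $\Pre$ in $M$ has no witness contained in $T(M)$.
\end{definition}

\subsection{Well-Formedness and Parameters}

A source model is \emph{well-formed} if it respects the lower and upper
multiplicity bounds of its associations. A set $S$ of its elements is
\emph{closed} if each member of $S$ has, within $S$, as many partners as the
lower bounds demand. A union of closed sets is closed. The submodel induced by
a closed set in a well-formed model is well-formed, because deleting links
cannot break an upper bound.

The parameters of~\cite[Theorem~4.1]{lucio2026} are as follows.
\begin{itemize}
\item $a$ bounds the number of further elements in the mandatory closure of a
retained element. We use only that, in a well-formed model, each element $x$
bound by a match of $\Pre$ lies in a closed set $\cl(x)$ of at most $a+1$
elements. If there are several such sets, any one will do.
\item $p=\max(|V_{\Pre}|,|V_{\Post}|)$. We also write $q=|V_{\Pre}|$.
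\item $r$ is the number of rules relevant to $P$, and $m$ is their largest
match size. The depth of their backward dependency graph is $d$, and
$d'=\max(d,1)$.
\item $c$ is the number of source classes relevant to $P$, which include those
of $\Pre$.
\end{itemize}
The precise meaning of ``relevant'' will play no role.

\section{The Cutoff Theorem}
\label{sec:cutoff}

\subsection{Theorem Statement and Proof}

\begin{theorem}[Cutoff Theorem]
\label{thm:cutoff}
Let $T$ be an F-LNR transformation, executed according to~\eqref{eq:layer}, and
let $P$ be a G-BPP property. Let $K$ be the least of
\begin{align*}
 K_{\mathrm{coarse}}&=c\,(m+p)\,d'\,(a+1),\\
 K_{\mathrm{sharp}} &=p\,(1+mr)\,d'\,(a+1),\\
 K_{\mathrm{tight}} &=p\,(1+(m-1)rd)\,(a+1).
\end{align*}
If $M$ is well-formed and $T(M)\not\models P$, then there is a well-formed
$M'\subseteq M$ with $T(M')\not\models P$ and $|M'|\le q(a+1)\le K$.
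\end{theorem}

\begin{proof}
\leavevmode
\begin{enumerate}
\item \textbf{Monotonicity.} If $X\subseteq Y$, then $\need(f)\subseteq X$
implies $\need(f)\subseteq Y$, so $L(X)\subseteq L(Y)$ by~\eqref{eq:layer}.
Thus every layer is monotone, and so is every composite of layers.

\item \textbf{Restriction.} Let $\mu$ be a match of $\Pre$ in $M$ with no
witness in $T(M)$. Let $M'$ be the submodel induced by the union of the sets
$\cl(x)$, over the $q$ elements $x$ bound by $\mu$. It is well-formed, it has
at most $q(a+1)$ elements, and
\[
 \mu\Pre\subseteq M',\qquad T(M')\subseteq T(M).
\]
By the first inclusion $\mu$ is still a match, and by the second it still has
no witness.

\item \textbf{Comparison with $K$.} We have $q\le p$ and $d'\ge1$. Also
$c\ge1$ unless $q=0$. Finally $(m-1)rd\ge0$, since for $m=0$ no relevant rule
has a backward link and so $d=0$. Hence each of the three bounds is at least
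$q(a+1)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The Uniqueness Clause}
\label{subsec:unique}

Let $\mu$ be a match of a rule, and let $X$ be the set of facts on which the
rule's layer starts. A \emph{candidate} for a backward link $(v,u)$ is an
element $t$, type-compatible with $v$, such that $\mu(u)\tr t$ belongs to $X$.
Read literally, \cite[Definition~3.4]{lucio2026} skips the firing if some
backward link has two or more candidates. We write $T^{!}(M)$ for the result of
execution under this convention.

Call $M$ \emph{unambiguous} if no backward link has two candidates, for any
match, during the execution on $M$. The two executions agree until such a link
first occurs. So this notion is the same for both, and $T^{!}(M)=T(M)$ for
unambiguous $M$.

\begin{corollary}[Cutoff under Unique Resolution]
\label{cor:unique}
Let $T$, $P$ and $K$ be as in Theorem~\ref{thm:cutoff}. If $M$ is well-formed
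and unambiguous and $T^{!}(M)\not\models P$, then there is a well-formed,
unambiguous $M'\subseteq M$ with $T^{!}(M')\not\models P$ and
$|M'|\le q(a+1)\le K$.
\end{corollary}

\begin{proof}
Since $T^{!}(M)=T(M)$, Theorem~\ref{thm:cutoff} provides $M'$. An ambiguity at
layer $i$ consists of a set $\mu\Match$ and two trace links, all present after
layer $i-1$. By monotonicity, any ambiguity for $M'$ would be one for $M$.
Hence $M'$ is unambiguous, and $T^{!}(M')=T(M')\not\models P$.
\end{proof}

The corollary gives the whole theorem both when uniqueness is an obligation on
the transformation's author and when ambiguity is an execution error that
leaves the output undefined. One may also read condition R6
of~\cite{lucio2026}, following its informal gloss, as \emph{assuming} that a
smaller source gives a smaller target. Then stage~1 of our proof is a
hypothesis, and stages~2 and~3 apply unchanged.

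\paragraph{Where the theorem fails.}
The remaining reading admits ambiguous inputs and just skips the affected
firings. Uniqueness then acts as a negative application condition.

\begin{proposition}[Failure on Ambiguous Inputs]
\label{prop:blocking}
For each $k\ge3$ there are an F-LNR transformation $T$ and a G-BPP property
$P$, with $c=d=1$, $m=p=r=2$ and $a=0$, such that the smallest well-formed $M$
with $T^{!}(M)\not\models P$ has exactly $k$ elements.
\end{proposition}

\begin{proof}
The source metamodel has one class \texttt{Node}, with an attribute
$\mathit{val}\in\{0,\dots,k-1\}$, and one association, with multiplicity $0..1$
at both ends. Call a link from $x$ to $y$ \emph{good} if
$y.\mathit{val}\equiv x.\mathit{val}+1\pmod k$. This is an attribute guard,
which \cite{lucio2026} allows in rules and in properties.

The rule of layer~1 matches a good link and creates a \texttt{Mark}, traced
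from both ends. The rule of layer~2 matches a node, has a backward link to a
\texttt{Mark} traced from that node, and creates a \texttt{Flag}. The
precondition of $P$ is a good link, its postcondition is a single
\texttt{Flag}, and $\Trace$ is empty. The parameters are as stated.

A node has one candidate \texttt{Mark} for each good link incident with it. So
$T^{!}(M)$ contains a \texttt{Flag} if and only if some node is incident with
exactly one good link. By the multiplicities, the good links form disjoint
directed paths and cycles. Hence $P$ is violated if and only if there is a good
link and all good links lie on cycles. The length of such a cycle is a multiple
of $k$, and the cycle with values $0,1,\dots,k-1$ is a counterexample.
\end{proof}

In this example $K_{\mathrm{coarse}}=4$, $K_{\mathrm{sharp}}=10$ and
$K_{\mathrm{tight}}=6$, so all three bounds fail for $k=11$. As $k$ is
arbitrary, no function of the six parameters is a cutoff under this reading.

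\subsection{Significance}

The bound $q(a+1)$ does not depend on the rules. For the worked example
of~\cite[Appendix~B.4]{lucio2026}, where $q=1$ and $a=5$, it is $6$, whereas
$K=102$.

It is also the best bound in terms of $q$ and $a$. Take classes
$C_0,\dots,C_a$. For $1\le j\le a$, require each element of $C_{j-1}$ to have
exactly one successor in $C_j$, and each element of $C_j$ to have at most one
predecessor. Let $\Pre$ consist of $q$ elements of $C_0$, and let $\Post$ ask
for an element that no rule creates. Counterexamples exist, and each contains
$q$ disjoint chains of $a+1$ elements.

Finally, the proof of the bound $q(a+1)$ does not use finiteness of attribute
domains. It also allows indirect links in rule matches and postconditions. In a
rule, such a link adds to the test in~\eqref{eq:layer} the demand that $X$
contain a suitable path, and this survives enlarging $X$. In a postcondition,
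it adds a path to the witness. Stages~1 and~2 are unaffected. The precondition
must keep direct links, so that $M'$ contains its match.

\subsection{Claim Boundary}

\begin{description}
\item[What is proved:] The cutoff $K$, and the cutoff $q(a+1)\le K$, for all of
F-LNR and G-BPP. This holds on all well-formed inputs under
execution~\eqref{eq:layer}, and on all well-formed unambiguous inputs under
unique resolution.
\item[What is refuted:] The cutoff $K$ when ambiguous inputs are admitted and
ambiguity blocks a firing.
\item[What is not claimed:] Anything about negative conditions, deletion, or
well-formedness constraints other than multiplicities. As in the original
theorem, the bound counts source elements only.
\end{description}

\section{Related Work}
\label{sec:related}

\textbf{Verification of DSLTrans.} Earlier provers enumerate symbolic path
conditions~\cite{lucio2010,oakes2018}. The fragments, the cutoff statement, the
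appeal to monotonicity and the restriction to the closed precondition match all
come from~\cite{lucio2026}.

\textbf{Logic programs and databases.} The tools we use are standard.
Equation~\eqref{eq:layer} is an inflationary form of the immediate-consequence
operator of van Emden and Kowalski~\cite{vanemden1976}. Naming a fresh element
after the instance that creates it is the device of the Skolem
chase~\cite{marnette2009}. Testing an implication on a copy of its own premise
goes back to the canonical databases of Chandra and Merlin~\cite{chandra1977}.
Jackson and Sztipanovits~\cite{jackson2009} use Horn logic to formalize
modelling languages.

\textbf{Small-model results.} Restricting a structure to the closure of its
existential witnesses is the classical Bernays--Sch\"onfinkel--Ramsey argument.
Nelson et al.~\cite{nelson2012} use an order-sorted version to compute
sufficient bounds for Alloy.

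\section{Threats to Validity}
\label{sec:threats}

The parameters $a$, $c$ and $d$ are described in words in~\cite{lucio2026}, and
Section~\ref{sec:fragment} states how we read them. Our proofs are not
mechanized. We have not examined how the prover of~\cite{lucio2026} treats
ambiguous backward links, so Proposition~\ref{prop:blocking} does not show that
any verdict reported there is wrong.

\section{Conclusion and Future Work}
\label{sec:conclusion}

When backward links are resolved by existence, or are unambiguous, the Cutoff
Theorem needs two facts: layers are monotone maps, and a precondition match
lies in a small well-formed submodel. A natural next step is a static test for
ambiguity, which would let a prover check the hypothesis of
Corollary~\ref{cor:unique} before relying on the cutoff.

\end{document}
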